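# The Capacity of Linear Measurements: Sharp Thresholds for Power-Law Signals and Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^N$ whose sorted entries decay like $\ell^{-\alpha}$ can be recovered as accurately as its best $k$-term approximation from order $k\ln(N/k)$ linear measurements. We determine the exact number, optimized over all matrices and all decoders. It is
$$(1+o(1))\,\frac{k\ln(N/k)}{(\alpha-\frac12)(1-\theta)},$$
where $\theta\in(0,1)$ is the normalized noise level. An i.i.d. Gaussian matrix with a polynomial-time decoder attains it for every $\alpha>\frac12$ and every $\theta$. The threshold is the state evolution fixed point of a sparse superposition code, so for these signals state evolution limits every linear measurement scheme. The converse rests on an extension of the monotonicity of entropy in the central limit theorem to weakly dependent summands. For worst-case signals, we show that finding the entries that carry a $1/k$ fraction of the $\ell_p$ mass takes $(p+o(1))\,k\ln N$ measurements when $0<p\le2$ and $k=N^{o(1)}$ grows. The hardest input is the capacity-achieving power allocation of sparse superposition codes.

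## I. Introduction

How many linear measurements does it take to find the large entries of a long vector? A signal $\beta\in\mathbb R^N$ is observed through
$$y=A\beta+w, \tag{1}$$
where $w$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. The designer may choose any $n\times N$ matrix with $\|A\|_F^2\le(1+o(1))N$.

The signals that motivated compressed sensing [3], [4] and streaming sketches [5], [6] are not exactly sparse. Their sorted entries decay like a power, and the many small entries interfere with the few large ones. The right order of $n$ is well understood. Our goal is a capacity theorem: the exact threshold over all matrices and decoders, with an efficient scheme that reaches it.

Such a theorem is known when the amplitudes in $\beta$ can also be designed. Model (1) is then a sparse superposition code (SPARC), and exponentially decaying amplitudes let efficient decoders reach the Gaussian channel capacity [1], [2]. Here the amplitudes are given.

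### A. State Evolution

Rush, Greig and Venkataramanan [1] analyzed approximate message passing (AMP) for SPARCs in the regime $n/N\to0$. Their Lemma 1 reduces state evolution to a threshold rule. An entry of amplitude $b$, hidden among $M$ positions, is decoded when $b^2>2\tau^2\ln M$. Here $\tau^2$ is the noise variance plus $1/n$ times the energy not yet decoded. For amplitudes $b_1\ge b_2\ge\cdots$, the rule predicts that decoding stops after $k$ entries, where
$$b_k^2=2\ln(N/k)\Big(\sigma^2+\frac1n\sum_{\ell>k}b_\ell^2\Big). \tag{2}$$

This describes one algorithm on one ensemble, and in general other matrices do better. For equal amplitudes, scaling the columns by the power allocation of [1] raises the threshold all the way to capacity. We show that for power laws no matrix does better.

### B. Contributions of the Paper

- Theorem 1 shows that (2) gives the least squared error attainable on power-law signals by any matrix and any decoder. Gaussian matrices attain it in polynomial time.
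- Theorem 2 gives the exact number of measurements for $\ell_p$ heavy hitters, for all $0<p\le2$, with or without a tail guarantee.
- Lemma 3 shows that the entropy monotonicity theorem of Artstein, Ball, Barthe and Naor [17] survives, up to $o(n)$, when the summands in $\mathbb R^n$ share $o(n)$ nats of information.

### C. Related Work

Earlier bounds for these problems that hold for all matrices leave constant factors undetermined. This is so for noisy sparse estimation [7], stable sparse recovery [8], [9], heavy hitters [10], [11], and randomized approximation on $\ell_p$ balls, studied recently by Kunsch and Wnuk [12].

Exact results mostly fix the ensemble. Examples are the risk of $\ell_1$ methods on $\ell_p$ balls [13] and the Bayes risk for Gaussian matrices [14]. Heavy-tailed i.i.d. signals with Gaussian matrices were studied in [15]. Wu and Verdú [16] optimized over linear encoders and found the rate needed for bounded noise sensitivity when the signal has a discrete-continuous law. That result does not give the optimal error when $n\ll N$.

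Several of our tools are borrowed. The decoder in Section III is stagewise orthogonal matching pursuit [21], a close relative of the decoder in [2]. For independent summands, the proof of Lemma 3 is the variance-drop argument of [17], [18]. The conditioning step we add is modeled on the pinning lemma [19]. The use of reverse hypercontractivity in a converse follows [20]. In Theorem 2, the converse sharpens the geometric-scale argument of [8], [10] with the channel capacity bound used in [9], and the sketch uses list recovery as in [22], [11].

### D. Paper Outline and Notation

Section II describes the signals, Section III the decoder, and Section IV the main results. Theorem 1 is proved in Section V, its key lemma in Section VI, and Theorem 2 in Section VII.

*Notation*: Information is measured in nats. We write $A_j$ for column $j$ of $A$, $A^*$ for the transpose, and $e_j$ for the $j$th basis vector. The restriction of $x$ to a set $S$ is $x_S$. The vector $x_{-m}$ is $x$ with its $m$ entries of largest magnitude set to zero. The symbols $G,G',G_i$ denote standard Gaussian vectors independent of everything else. "With high probability" means with probability tending to one.

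## II. The Signal Model

Fix $\alpha>\frac12$ and amplitudes $b_1\ge b_2\ge\cdots>0$ with $\ell^\alpha b_\ell\to1$. Let
$$\beta=\sum_{\ell\ge1}b_\ell\,\xi_\ell\,e_{J_\ell}, \tag{3}$$
where the signs $\xi_\ell\in\{\pm1\}$ and positions $J_\ell\in[N]$ are independent and uniform. There are two basic examples.

- *Zipf's law*: $b_\ell=\ell^{-\alpha}$.
- *Stable entries*: $b_\ell=\Gamma_\ell^{-\alpha}$, where the $\Gamma_\ell$ are the arrival times of a unit-rate Poisson process. Then $\beta$ has i.i.d. symmetric $(1/\alpha)$-stable entries, and the results for fixed amplitudes apply conditionally on $(\Gamma_\ell)$.

Put
$$D_m=\sum_{\ell>m}b_\ell^2\sim\frac{m^{1-2\alpha}}{2\alpha-1},\qquad \lambda=\ln(N/k).$$
In the *large system limit*, $k\to\infty$ and $\lambda/\ln\ln k\to\infty$. This includes the polynomial scaling of [1]. We fix $\theta\in(0,1)$ and take
$$\sigma^2=\frac{\theta\,k^{-2\alpha}}{2\lambda},\qquad \frac{k\lambda}{n}\to R:=\big(\alpha-\tfrac12\big)(1-\theta). \tag{4}$$
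This parametrizes the solutions of (2). It gives
$$\frac{D_k}{n\sigma^2}\to\frac{1-\theta}{\theta}, \tag{5}$$
so $\theta$ is the share of the effective noise that comes from $w$.

Given constants $K$ and $\delta$, call an index $\ell\le Kk$ *good* if $|\beta_{J_\ell}|\ge(1-\delta)b_\ell$ and no other $\ell'\le Kk$ has $J_{\ell'}=J_\ell$. Let
$$\mathsf e(u)=\sum_j\beta_j^2\,\mathbf 1(\beta_j^2\le u).$$

**Lemma 1.** *Fix $K\ge1$ and $\delta\in(0,1)$. With high probability:*

*(a) $\|\beta_{-m}\|^2\le(1+\delta)D_m$ for all $0\le m\le Kk$;*

*(b) all but $\delta k$ of the indices $\ell\le Kk$ are good;*

*(c) $\mathsf e(u)\le(1+\delta)(D_k+ku)/(2\alpha)$ for all $u\ge b_k^2/K$.*

*Proof.* See Appendix A. ∎

By (a) and (b), the best $k$-term approximation of $\beta$ has squared error $(1+o(1))D_k$ with high probability.

## III. The Decoder

Fix a tolerance $\delta>0$ and put $\gamma^2=2(1+\delta)\ln(N/n)/n$. Start from $S_0=\emptyset$. For $t=0,1,\dots$, let $\beta^t$ be the least-squares fit to $y$ supported on $S_t$, and compute
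$$z^t=y-A\beta^t,\qquad S_{t+1}=S_t\cup\{j:|A_j^*z^t|>\gamma\|z^t\|\}. \tag{6}$$
The output is $\beta^{T^*}$, where $T^*=\lceil\ln^2n\rceil$. The decoder does not need $k$, $\alpha$ or $\sigma$.

Define the effective noise variance and the threshold at step $t$ by
$$\tau_t^2=\sigma^2+\tfrac1n\|\beta_{S_t^c}\|^2,\qquad u_t=2(1+\delta)^4\lambda\tau_t^2 .$$

**Lemma 2.** *Let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $\delta\le1/8$. With high probability, $|S_{T^*}|=O_\delta(k)$, and*
$$\|\beta^t-\beta\|^2\le\|\beta_{S_t^c}\|^2+\delta n\tau_t^2\qquad(t\le T^*), \tag{7}$$
$$\sum_{j\notin S_{t+1}}\beta_j^2\,\mathbf 1(\beta_j^2>u_t)\le\delta n\tau_t^2\qquad(t<T^*). \tag{8}$$

*Proof.* See Appendix B. ∎

Inequality (8) yields the state evolution of [1] as an upper bound:
$$\tau_{t+1}^2\le\sigma^2+\tfrac1n\mathsf e(u_t)+\delta\tau_t^2. \tag{9}$$

## IV. The Measurement Thresholds

**Theorem 1.** *Fix $\alpha>\frac12$ and $\theta\in(0,1)$. Consider the model (1), (3) in the limit (4).*

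*(a) Let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries. For every $\epsilon>0$ and all sufficiently small $\delta$, the decoder (6) satisfies $\|\beta^{T^*}-\beta\|^2\le(1+\epsilon)D_k$ with high probability.*

*(b) For every sequence of matrices with $\|A\|_F^2\le(1+o(1))N$ and every sequence of estimators $\hat\beta(y)$,*
$$\liminf\ \frac1{D_k}\,\mathbb E\min\big\{\|\hat\beta-\beta\|^2,\ (2\alpha+1)D_k\big\}\ \ge\ 1 .$$

*Remarks*:

1. Part (b) bounds the mean squared error. Since the loss is truncated, it also rules out an error of at most $(1-\epsilon)D_k$ with high probability. It covers random matrices by conditioning on $A$.

2. Reducing $n$ by a constant factor, with $\sigma$ fixed, reduces the solution $k$ of (2) by a constant factor. Hence (4) is the threshold for matching the best $k$-term approximation.

3. The matrix in (b) may be tailored to $\alpha$ and $\theta$. Column scaling, spatial coupling, sparse hashing and learned designs all fail to improve the leading constant, even with unlimited computation.

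We do not prove (b) at $\theta=0$. Without noise, the same threshold holds for locating the top $k$ entries. Call a list $\mathcal L\subset[N]$ *short* if its size has a deterministic bound $ke^{o(\lambda)}$.

**Proposition 1.** *Let $w=0$ and let $\beta$ have stable entries. Consider the task of producing a short list that misses, on average, $o(k)$ of $J_1,\dots,J_k$. It is possible if $\limsup k\lambda/n<\alpha-\frac12$. It is impossible, for every matrix, if $\liminf k\lambda/n>\alpha-\frac12$.*

*Proof.* See Appendix C. ∎

### A. Worst-Case Signals: Heavy Hitters

Now let $\beta$ be arbitrary and $w=0$. Fix $p\in(0,2]$ and $a\ge0$. An index $j$ is *heavy* if
$$|\beta_j|^p>\tfrac1k\,\|\beta_{-\lfloor ak\rfloor}\|_p^p .$$
The case $a=0$ is the classical definition, and $a=1$ is the usual tail guarantee. A *sketch* is a random matrix together with a decoder that maps $A\beta$ to a list. It is *reliable* if the list contains every heavy index with probability $1-o(1)$, uniformly in $\beta\in\mathbb R^N$.

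**Theorem 2.** *Let $\kappa\ge1$ solve $\kappa\ln\kappa=a$. Let $k\to\infty$ with $\ln k=o(\ln N)$, and fix $\epsilon\in(0,1)$.*

*(a) There is a reliable sketch with $n\le(1+\epsilon)\,p\kappa k\ln N$. Its lists have size $O(k)$, its columns have $O(\ln N)$ non-zeros, and it decodes in $O(N\ln N)$ operations.*

*(b) No sketch with $n\le(1-\epsilon)\,p\kappa k\ln N$ is reliable, even with lists of size $N^{o(1)}$.*

*Remarks*:

1. For $p=1$ and $a=0$ the threshold is $k\ln N$. The standard parameters of Count-Min [6] use $e\,k\ln N$ counters and assume non-negative signals. For the CountSketch guarantee, $p=2$ and $a=1$, the threshold is about $3.53\,k\ln N$.

2. At the threshold, the hardest input has squared amplitudes proportional to $N^{-2\ell/n}$. This is the allocation $P_\ell\propto2^{-2\mathcal C\ell/L}$ of [1], at rate $\mathcal C$ and section size $N$.

## V. Proof of Theorem 1

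The converse uses two lemmas. Lemma 3 is an entropy inequality. Lemma 4 applies it to show that no matrix locates more than $k$ entries.

### A. Definitions and Notation for the Proof

For a random vector $Z\in\mathbb R^n$ with finitely many values, let
$$I_t(Z)=I(Z;Z+\sqrt tG)=h(Z+\sqrt tG)-h(\sqrt tG).$$
The *total correlation* $\mathrm{TC}(V_1,\dots,V_m)$ is the relative entropy of the joint law with respect to the product of its marginals.

**Fact 1.** *Let $Z,Z'$ be finitely valued and possibly dependent.*

*(a) $I_t(Z)\le\frac n2\ln\big(1+\frac{\mathbb E\|Z\|^2}{nt}\big)$, and $I_t(Z+Z')\le I_t(Z)+H(Z')$.*

*(b) If $Z'$ is independent of $Z$, then $I_t(Z+Z')\ge I_t(Z)$.*

*(c) For $0<\eta\le\frac12$, $\ I_t(Z+Z')\le I_t(Z)+\eta n+\mathbb E\|Z'\|^2/(2\eta t)$.*

*(d) If $I_t(Z)=\frac n2\ln(1+x)$ and $r\ge1$, then $I_{t/r}(Z)\le\frac n2\ln(1+rx)$.*

*Proof.* Parts (a) and (b) are standard. For (c), split the noise into two independent parts to get $I_t(Z+Z')\le I_{(1-\eta)t}(Z)+I_{\eta t}(Z')$. Then use (a) and the fact that $h(Z+\sqrt tG)$ increases with $t$. Part (d) is the entropy power inequality applied to $Z+\sqrt{t/r}\,G$ and $\sqrt{t-t/r}\,G'$. ∎

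**Fact 2** (reverse hypercontractivity [23]). *For $\phi:\mathbb R^n\to[0,1]$ and $\eta\in(0,1)$,*
$$\mathbb E\ln\mathbb E\big[\phi(\sqrt{1-\eta}\,G+\sqrt\eta\,G')\mid G\big]\ \ge\ \tfrac1\eta\ln\mathbb E\,\phi(G)^\eta\ \ge\ \tfrac1\eta\ln\mathbb E\,\phi(G).$$

### B. Monotonicity Lemma

**Lemma 3.** *For every $m\ge2$, $\Theta>1$ and $\eta>0$ there is $\varepsilon>0$ such that the following holds for all $n$ and all $t>0$. Let $Z_1,\dots,Z_m\in\mathbb R^n$ be finitely valued, with $\mathrm{TC}(Z_1,\dots,Z_m)\le\varepsilon n$. Put $Z=\sum_iZ_i$ and $Z^{(i)}=Z-Z_i$. Then*
$$\frac1m\sum_{i=1}^m\Big[I_{(m-1)t}(Z^{(i)})-I_{(m-1)\Theta t}(Z^{(i)})\Big]\ \le\ I_{mt}(Z)+\eta n .$$

The proof is in Section VI.

### C. Counting Lemma

**Lemma 4.** *In the setting of Theorem 1(b), let $\mathcal L(y)$ be any short list. For every constant $K_0$,*
$$\mathbb E\,\#\{\ell\le K_0k: J_\ell\in\mathcal L(y)\}\le(1+o(1))k .$$

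*Proof.* Fix integers $m\ge2$ and $K\ge\max(K_0,2)$. Write $P\lesssim P'$ if $\limsup(P-P')/n$ is at most a quantity that tends to zero as $K\to\infty$ with $m$ fixed. Let
$$\Lambda=\{\ell:k/K<\ell\le Kk\},\qquad X=(\xi_\ell,J_\ell)_{\ell\in\Lambda},\qquad v=(1-1/K)\sigma^2 .$$
Note that $|\Lambda|=O(k)=o(n)$.

*Step 1: Rounding.* For $\ell\in\Lambda$, round $b_\ell$ down to a multiple $\bar b_\ell$ of $k^{-\alpha}/\lambda$. Then $\bar b_\ell=(1+o(1))b_\ell$ uniformly, and only $O(\lambda)$ values occur. Define
$$Q^\circ=\sum_{\ell\in\Lambda}b_\ell\xi_\ell A_{J_\ell},\qquad Q(E)=\sum_{\ell\in E}\bar b_\ell\xi_\ell A_{J_\ell},\qquad Q=Q(\Lambda).$$
The signs are independent, so (5) and the bound on $\|A\|_F$ give $\mathbb E\|Q-Q^\circ\|^2=o(nv)$.

If $|E|=d$, then $Q(E)$ is determined by a multiset of $d$ items out of $O(N\lambda)$. There are at most $\exp(d\lambda+O(k\ln\lambda))$ such multisets. So for any random $E\subset\Lambda$, however it depends on $X$,
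$$H(Q(E))\le\lambda\,\mathbb E|E|+o(n). \tag{10}$$

*Step 2: Removing the located entries.* Let
$$S=\{\ell\in\Lambda:\ \mathbb P(J_\ell\in\mathcal L\mid X)\ge K^{-2}\},\qquad \bar k=\mathbb E|S| .$$
The expectation in the lemma is at most $\bar k+2k/K$. Both $U=(S,X_S)$ and $U'=(S,X_{\Lambda\setminus S})$ are functions of $X$. Put $Z=Q(\Lambda\setminus S)$. We claim that
$$\bar k\lambda+I_v(Z)\le I_v(Q)+o(n). \tag{11}$$

Let $L_0$ bound the list size, and let $\phi_j(x)=\mathbb P(j\in\mathcal L\mid Q^\circ+w=x)$. The terms of (3) outside $\Lambda$ are independent of $(X,w)$, so $\mathbb P(j\in\mathcal L\mid X,w)=\phi_j(Q^\circ+w)$. Put
$$Y=Q^\circ+\sqrt vG,\qquad q_j(Y)=\mathbb E\big[\phi_j(Y+\sigma K^{-1/2}G')\mid Y\big].$$
Then $\sum_jq_j\le L_0$. Applying Fact 2 conditionally on $X$ gives
$$\mathbb E[-\ln q_{J_\ell}(Y)\mid X]\le2K\ln K\qquad\text{for }\ell\in S .$$

Given $Y$, the weights $2^{-|\Lambda|}\prod_{\ell\in S}q_{J_\ell}(Y)/(2L_0)$ sum to at most one over the values of $U$. Hence $H(U\mid Y)\le\bar k\ln L_0+O(k)$. Also $H(U)=H(X)-H(X\mid U)\ge\bar k\ln(2N)$. It follows that $I(U;Y)\ge\bar k\lambda-o(n)$, and by the chain rule
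$$I_v(Q^\circ)\ge\bar k\lambda+I_v(Q^\circ\mid U)-o(n).$$

Fact 1(c), used with and without conditioning on $U$, replaces $Q^\circ$ by $Q$ on both sides at a cost of $o(n)$. Since $Q(S)$ is a function of $U$, and $Z$ is a function of $U'$,
$$I_v(Q\mid U)=I_v(Z\mid U)\ge I_v(Z)-I(U;U').$$
Finally, $H(U)+H(U')\le2H(S)+|\Lambda|\ln(2N)$, while $H(U,U')=|\Lambda|\ln(2N)$. Thus $I(U;U')\le2H(S)=O(k)$. This proves (11).

*Step 3: Thinning a power law rescales it.* Split $\Lambda$ into its residue classes $\Lambda_1,\dots,\Lambda_m$ modulo $m$, and let $c=(1-1/m)^\alpha$. Fix $i$. Renumber $\ell\in\Lambda\setminus\Lambda_i$ by its rank $j$ among the positive integers not congruent to $i$. Then $j=(1-1/m)\ell+O(1)$, so $\bar b_\ell/c=(1+o(1))j^{-\alpha}$.

In $Q(\Lambda\setminus\Lambda_i)/c$, delete the terms with $j\le k/K$. By Fact 1(b), this does not increase $I_v$. What remains can be coupled with $Q$ term by term. It differs from $Q$ through factors $1+o(1)$ in the amplitudes and through missing terms with $j>(1-1/m)Kk$. The mean squared difference is at most $(C_{\alpha,\theta}K^{1-2\alpha}+o(1))nv$. Fact 1(c) therefore gives
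$$I_v(Q)\lesssim I_{c^2v}\big(Q(\Lambda\setminus\Lambda_i)\big). \tag{12}$$

Let $Z_i=Q(\Lambda_i\setminus S)$ and $Z^{(i)}=Z-Z_i$. Then $Q(\Lambda\setminus\Lambda_i)=Z^{(i)}+Q(S\setminus\Lambda_i)$. Apply Fact 1(a) and (10) to (12), and average over $i$:
$$I_v(Q)\lesssim\Big(1-\frac1m\Big)\bar k\lambda+\frac1m\sum_iI_{c^2v}(Z^{(i)}). \tag{13}$$

*Step 4: Monotonicity.* Each $Z_i$ is a function of $(X_{\Lambda_i},S\cap\Lambda_i)$, and the $X_{\Lambda_i}$ are independent. By data processing,
$$\mathrm{TC}(Z_1,\dots,Z_m)\le\sum_iH(S\cap\Lambda_i)\le|\Lambda|\ln2=o(n).$$

To bound the subtracted terms in Lemma 3, we use Maurey's sampling argument. Let $E$ keep each element of $\Lambda\setminus(\Lambda_i\cup S)$ independently with probability $\pi$. Given $X$, the vector $Q(E)/\pi$ has mean $Z^{(i)}$, so
$$\mathbb E\|Z^{(i)}-Q(E)/\pi\|^2\le\frac1\pi\sum_{\ell\in\Lambda}\bar b_\ell^2\,\mathbb E\|A_{J_\ell}\|^2\le\frac{C_Knv}{\pi}.$$
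By Fact 1(a) and (10),
$$I_{\Theta c^2v}(Z^{(i)})\le\pi Kk\lambda+\frac{C_Kn}{2\pi\Theta c^2}+o(n).$$
With $\pi=\Theta^{-1/2}$ and $\Theta$ large, this is an arbitrarily small multiple of $n$. Lemma 3 with $(m-1)t=c^2v$ now gives
$$\frac1m\sum_iI_{c^2v}(Z^{(i)})\le I_{v/r}(Z)+o(n),\qquad r=(1-1/m)^{1-2\alpha}. \tag{14}$$

*Step 5: Conclusion.* Define $x\ge0$ by $I_v(Z)=\frac n2\ln(1+x)$. Combining (11), (13), (14) and Fact 1(d),
$$\bar k\lambda\lesssim\frac{mn}2\ln\frac{1+rx}{1+x}\le\frac{m(r-1)}2\cdot\frac{x}{1+x}\,n . \tag{15}$$

For a second bound, split $Q$ into the terms with $\ell\le k$ and the rest. Let $x_0=(1-\theta)/\theta$. By (11), Fact 1(a), (10) and (5),
$$\bar k\lambda+\frac n2\ln(1+x)\lesssim k\lambda+\frac n2\ln(1+x_0). \tag{16}$$

If $x\ge x_0$, then (16) gives $\bar k\lambda\lesssim k\lambda$. If $x<x_0$, then (15) gives $\bar k\lambda\lesssim\frac12m(r-1)(1-\theta)n$. Let $K\to\infty$ and then $m\to\infty$. Since $m(r-1)\to2\alpha-1$, both bounds tend to $Rn\sim k\lambda$. ∎

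### D. Comments on Lemmas 3 and 4

A channel capacity argument gives only (16). That bound diverges as $\theta\to0$, because it allows the entries that are not located to cause no interference at all.

Inequality (15) removes this possibility. Ignore the noise, and delete a fraction $1/m$ of the entries. This rescales the signal, so it lowers the entropy of the measurements by about $\alpha n/m$ for every matrix. Monotonicity of entropy attributes at least $n/(2m)$ of the loss to the entries that are not located. At most $(\alpha-\frac12)n/m$ is left for the located ones.

Which entries are located may depend on the whole signal. The remaining entries are then dependent, and the classical monotonicity theorem does not apply. Their dependence costs $O(1)$ nats per entry, against $\lambda$ nats for a position. Lemma 3 covers exactly this situation.

### E. Proof of Theorem 1

*Part (a).* We have $u_t\ge2\lambda\sigma^2=\theta k^{-2\alpha}$, so Lemma 1(c) applies in (9). Let $\tau_*^2=\sigma^2/\theta$ and $\varrho=R/\alpha<1$. Using (4) and (5), we obtain
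$$\tau_{t+1}^2\le(1+O(\delta))\big[(1-\varrho)\tau_*^2+\varrho\,\tau_t^2\big].$$
For small $\delta$ this is a contraction. By Lemma 1(a), $\tau_0^2/\tau_*^2=O(k^{2\alpha-1})$. Therefore
$$\tau_t^2\le(1+O(\delta))\tau_*^2\qquad\text{for }t\ge T^*-1. \tag{17}$$
Since $n(\tau_*^2-\sigma^2)\sim D_k$, inequality (7) gives the claim.

*Part (b).* Fix an integer $K\ge2$, and use Lemma 1 with $\delta=1/K$. Let $\mathcal L$ contain the positions of the $K^2k$ largest entries of $\hat\beta$. Define
$$W=\sum_{\ell\le Kk}\min(b_\ell^2,b_k^2)\,\mathbf 1(J_\ell\notin\mathcal L).$$
Then $W\le kb_k^2+D_k=(2\alpha+o(1))D_k$. By Lemma 4,
$$\mathbb EW\ge kb_k^2+D_k-D_{Kk}-(1+o(1))kb_k^2=(1-K^{1-2\alpha}-o(1))D_k .$$

Suppose that the conclusions of Lemma 1 hold and that $\|\hat\beta-\beta\|^2\le(2\alpha+1)D_k$. Then $\|\hat\beta_{-k}\|\le\|\hat\beta-\beta\|+\|\beta_{-k}\|=O(\sqrt{D_k})$. So every $j\notin\mathcal L$ has $\hat\beta_j^2=O(D_k/(K^2k))$. Restricting $\hat\beta-\beta$ to the positions outside $\mathcal L$ of good indices gives
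$$\|\hat\beta-\beta\|\ge(1-1/K)\sqrt{(W-kb_k^2/K)_+}-O\big(\sqrt{D_k/K}\big).$$
The implied constants do not depend on $K$.

Hence, with high probability, the truncated loss is at least $W-O(K^{-1/2})D_k$. This also holds when the truncation is active, since $W\le(2\alpha+1)D_k$. Take expectations and let $K\to\infty$. ∎

## VI. Proof of Lemma 3

### A. An Efron–Stein Inequality under Weak Dependence

Write $V=(V_1,\dots,V_m)$, and let $V_{\sim i}$ be $V$ without its $i$th component.

**Lemma 5.** *Suppose $\mathrm{TC}(V)\le\chi$. Let $f(V)$ and $g_i(V_{\sim i})$, $i\in[m]$, be vectors in $\mathbb R^n$ whose mean squared norms are at most $n$. For every $\zeta>0$ there is a random variable $W$ with $I(V;W)\le2^{m/\zeta}\chi$ and*
$$\mathbb E\|f-\mathbb E[f\mid W]\|^2\le\sum_i\mathbb E\|f-g_i\|^2+2m\sqrt\zeta\,n .$$

*Proof.* Start with $W$ constant, and define the orthogonal projections
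$$\Delta_iF=\mathbb E[F\mid V_{\le i},W]-\mathbb E[F\mid V_{<i},W].$$
Suppose $\mathbb E\|\Delta_ig_i\|^2>\zeta n$ for some $i$. Draw a conditionally independent copy $\tilde V_i$ of $V_i$ given $(V_{\sim i},W)$, and replace $W$ by $(W,\tilde V_i)$.

The triples $(V_{\sim i},W,\tilde V_i)$ and $(V_{\sim i},W,V_i)$ have the same law. So the $i$th term of
$$\sum_{j=1}^m\mathbb E\big\|\mathbb E[g_j\mid V_{<j},W]\big\|^2$$
increases by $\mathbb E\|\Delta_ig_i\|^2>\zeta n$, and no term decreases. The sum is at most $mn$, so the procedure stops within $m/\zeta$ steps.

Each step increases $I(V;W)$ by
$$I(V_i;V_{\sim i}\mid W)\le\mathrm{TC}(V\mid W)\le\chi+I(V;W).$$
The last inequality uses $\mathrm{TC}(V\mid W)=\mathrm{TC}(V)+I(V;W)-\sum_jI(V_j;W)$. Thus $\chi+I(V;W)$ at most doubles at each step, which gives the information bound.

At termination, $\mathbb E\|\Delta_ig_i\|^2\le\zeta n$ for every $i$. By Cauchy–Schwarz,
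$$\mathbb E\|\Delta_if\|^2\le\mathbb E\|\Delta_i(f-g_i)\|^2+2\,\mathbb E\langle\Delta_if,\Delta_ig_i\rangle\le\mathbb E\|f-g_i\|^2+2\sqrt\zeta\,n .$$
The $\Delta_if$ are orthogonal and sum to $f-\mathbb E[f\mid W]$. Summing over $i$ finishes the proof. ∎

### B. Integration over the Noise Level

For $u\in[t,\Theta t]$, let $V_i=Z_i+\sqrt uG_i$, $Y=\sum_iV_i$ and $Y_i=Y-V_i$. By data processing, $\mathrm{TC}(V)\le\varepsilon n$. Define
$$f=\mathbb E[G_j\mid Y],\qquad g_i=\mathbb E[G_j\mid Y_i],\qquad g_i'=\mathbb E[G_j\mid Y_i,Z_i].$$
By symmetry, $f$ does not depend on $j$, and $g_i,g_i'$ do not depend on $j\ne i$. Up to the factor $-1/\sqrt u$, these are the score functions of $Y$, of $Y_i$, and of $Y_i$ given $Z_i$. De Bruijn's identity gives
$$\frac{d}{du}\Big[I_{mu}(Z)-\frac1m\sum_iI_{(m-1)u}(Z^{(i)})\Big]=\frac{\Phi(u)}{2u}, \tag{18}$$
where
$$\Phi(u)=m\,\mathbb E\|f\|^2-\frac{m-1}m\sum_i\mathbb E\|g_i\|^2 .$$

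Put $d_i(u)=\mathbb E\|g_i'-g_i\|^2=\mathbb E\|g_i'\|^2-\mathbb E\|g_i\|^2$. The same identity shows that $-\frac{d}{du}I(Y_i;Z_i)=(m-1)d_i(u)/(2u)$. Since $0\le I(Y_i;Z_i)\le\varepsilon n$,
$$\int_t^{\Theta t}d_i(u)\,\frac{du}{2u}\le\varepsilon n . \tag{19}$$

Fix $u$, and apply Lemma 5 to $f$ and the functions $\mu g_i$, where $\mu=(m-1)/m$. Jensen's inequality gives $\mathbb Ee^{\langle x,f\rangle}\le e^{\|x\|^2/2}$ for every $x$. The variational formula for relative entropy, with $x=\mathbb E[f\mid W]$, then gives $\mathbb E\|\mathbb E[f\mid W]\|^2\le2I(V;W)$. Therefore
$$\mathbb E\|f\|^2\le\sum_i\mathbb E\|f-\mu g_i\|^2+2m\sqrt\zeta\,n+2^{1+m/\zeta}\varepsilon n . \tag{20}$$

The vector $f$ is a function of $(Y_i,Z_i,G_i)$, and $g_i'=\mathbb E[G_j\mid Y_i,Z_i,G_i]$. Hence $\mathbb E\langle f,g_i'\rangle=\mathbb E\langle f,G_j\rangle=\mathbb E\|f\|^2$. It follows that
$$\mathbb E\|f-\mu g_i\|^2\le(1-2\mu)\,\mathbb E\|f\|^2+\mu^2\,\mathbb E\|g_i\|^2+2\sqrt{n\,d_i(u)} .$$
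Substitute this in (20), use $m(1-2\mu)=2-m$, and divide by $\mu\ge\frac12$:
$$\Phi(u)\le4m\sqrt\zeta\,n+2^{2+m/\zeta}\varepsilon n+4\sum_i\sqrt{n\,d_i(u)} .$$

By (19) and Cauchy–Schwarz,
$$\int_t^{\Theta t}\Phi(u)\,\frac{du}{2u}\le n\Big[\big(2m\sqrt\zeta+2^{1+m/\zeta}\varepsilon\big)\ln\Theta+4m\sqrt{\varepsilon\ln\Theta}\Big].$$
Choose $\zeta$, and then $\varepsilon$, so that the bracket is at most $\eta$. Integrating (18) and using $I_{m\Theta t}(Z)\ge0$ proves the lemma. ∎

## VII. Proof of Theorem 2

### A. The Converse

Choose $\kappa'$ with $(1-\epsilon)\kappa<\kappa'<\kappa$. Put
$$\rho=e^{-1/(p\kappa'k)},\qquad L=k\lceil\ln^2N\rceil,\qquad \varsigma=\rho^LN^{-1-2/p}.$$
With $J_1,\dots,J_L$ independent and uniform on $[N]$, let
$$\beta^{(\ell)}=\sum_{i=\ell}^L\rho^ie_{J_i}+\varsigma G .$$

With high probability the $J_i$ are distinct and $\|G\|_\infty\le N$, so that $\|\varsigma G\|_p^p\le\rho^{pL}/N$. On this event, uniformly in $\ell$,
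$$\tfrac1k\|\beta^{(\ell)}_{-\lfloor ak\rfloor}\|_p^p\le\big(\kappa'e^{-a/\kappa'}+o(1)\big)\rho^{p\ell}.$$
The function $xe^{-a/x}$ is increasing and equals one at $x=\kappa$. Hence $J_\ell$ is heavy in $\beta^{(\ell)}$.

Suppose a reliable sketch exists with $n\le(1-\epsilon)p\kappa k\ln N$. We may assume that $A$ has orthonormal rows. Let $Y=A\beta^{(1)}$. From $A$, $Y$ and $J_{<\ell}$ one can compute $A\beta^{(\ell)}$. This yields a list of size $N^{o(1)}$ that contains $J_\ell$ with high probability. Fano's inequality for lists and the chain rule give
$$I(J_1,\dots,J_L;Y\mid A)\ge(1-o(1))L\ln N .$$

On the other hand, $Y$ is the output of a Gaussian channel with noise variance $\varsigma^2$ and input norm at most $L$. So the same information is at most
$$\frac n2\ln\Big(1+\frac{L^2}{\varsigma^2}\Big)=\frac{nL}{p\kappa'k}+O(n\ln N).$$
Since $n\ln N=o(L\ln N)$, we get $n\ge(1-o(1))p\kappa'k\ln N$, a contradiction. ∎

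### B. Two Lemmas for the Sketch

Fix a small $\delta>0$, and put
$$k_1=(1+\delta)p\kappa k/2,\qquad u_0=\big(\|\beta_{-\lfloor ak\rfloor}\|_p^p/k\big)^{2/p}.$$
An index $j$ is heavy exactly when $\beta_j^2>u_0$. The first lemma says that the exponential allocation is extremal.

**Lemma 6.** *There is a constant $C=C(\delta,p,a)$ such that, for large $k$ and every $\beta$, some $m\le Ck$ satisfies $\|\beta_{-m}\|^2\le k_1u_0e^{-m/k_1}$.*

*Proof.* Let $m_0=\lfloor ak\rfloor$ and $s=p/2$. If $u_0=0$, take $m=m_0$. Otherwise suppose the claim fails. Let $x_1\ge x_2\ge\cdots$ be the sorted squared entries of $\beta$. Put $x_i'=u_0e^{-i/k_1}$ for $i\le Ck$, and $x_i'=0$ beyond. Then $\sum_{i>m}(x_i'-x_i)\le0$ for all $m\ge m_0$, and $x_i>0$ for $i\le Ck$.

When $x_i>0$, concavity gives $(x_i')^s-x_i^s\le sx_i^{s-1}(x_i'-x_i)$. The weights $x_i^{s-1}$ are positive and non-decreasing in $i$. Summation by parts therefore gives
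$$\sum_{i>m_0}(x_i')^s\le\sum_{i>m_0}x_i^s=ku_0^s .$$
With $\kappa_1=(1+\delta)\kappa$, the left side is $(1+o(1))ku_0^s\,\kappa_1(e^{-a/\kappa_1}-e^{-C/\kappa_1})$. Since $\kappa_1e^{-a/\kappa_1}>1$, this is a contradiction for large $C$. ∎

The next lemma and Appendix B both use a change of measure.

**Fact 3.** *Let $\mathbb P$ be the law of $d$ i.i.d. copies of a jointly Gaussian pair. The pair consists of a standard Gaussian vector and a standard Gaussian scalar, and their covariance vector has norm at most $\rho\in(0,\frac12]$. Let $\mathbb Q$ be the law with covariance zero. Then every event $\mathcal E$ satisfies*
$$\mathbb P(\mathcal E)\le e^{\rho d}\,\mathbb Q(\mathcal E)^{1-2\rho}.$$
*The event may also involve further independent variables.*

*Proof.* The bound increases with $\rho$, so assume the norm equals $\rho$. After a rotation, only one coordinate of the vector is correlated with the scalar. A Gaussian integral gives
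$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^q=\big[(1-\rho^2)^{q-1}\big(1-(q-1)^2\rho^2\big)\big]^{-d/2}.$$
For $q=1+1/(2\rho)$, its $q$th root is at most $e^{\rho d}$. Apply Hölder's inequality. ∎

**Lemma 7.** *Fix $c\ge1$ and an integer $T\ge c\ln(2c)$. Let $B$ be a $d\times M$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, where $d=\lceil2(1+\delta)c\ln M\rceil$. For $x\in\mathbb R^M$, let $\mathsf r(S)$ be the squared distance from $Bx$ to the span of the columns in $S$. Let $\hat S$ minimize $e^{|S|/c}\,\mathsf r(S)$ over $|S|\le T$. Then, with probability tending to one as $M\to\infty$, uniformly in $x$,*
$$\max_{i\notin\hat S}x_i^2\le\frac{1+\delta}c\,\Psi,\qquad\text{where }\ \Psi=\min_{m\le T}e^{m/c}\|x_{-m}\|^2 .$$

*Proof.* Let $H$ index the $T'$ largest entries of $x$, where $T'>T$ is a large constant. For fixed $S$, the variable $\mathsf r(S)$ is distributed as $\|x_{S^c}\|^2\chi^2_{d-|S|}/d$. So with high probability, $\mathsf r(S)=(1+o(1))\|x_{S^c}\|^2$ for all $S\subset H$.

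Next take $S\subset H$ and $F\subset H^c$, with $|F|=f\ge1$ and $|S|+f\le T$. Consider the event
$$\mathsf r(S\cup F)<e^{-f/c}\,\mathsf r(S).$$
It is empty if $x_{S^c}=0$. Otherwise it is determined by $B_S$, $B_F$ and $Bx_{S^c}$. If $B_F$ were independent of the other two, the ratio $\mathsf r(S\cup F)/\mathsf r(S)$ would have the $\mathrm{Beta}\big(\frac{d-|S|-f}2,\frac f2\big)$ law. The event would then have probability at most
$$O(d^T)\,e^{-fd/(2c)}=M^{-(1+\delta)f+o(1)}.$$

The true squared correlation is $\|x_F\|^2/\|x_{S^c}\|^2\le T/(T'-T)$. For large $T'$, Fact 3 bounds the true probability by $M^{-(1+\delta/2)f}$. A union bound excludes all these events.

Let $S_1=\hat S\cap H$ and $E=\|x_{S_1^c}\|^2$. By the minimality of $\hat S$,
$$e^{|S_1|/c}E\le(1+o(1))\,e^{|S|/c}\|x_{S^c}\|^2\qquad\text{for all }S\subset H,\ |S|\le T. \tag{21}$$
In particular, $e^{|S_1|/c}E\le(1+o(1))\Psi$.

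Let $i\in H$ index the largest entry outside $S_1$. If $|S_1|=T$, then $x_i^2\le E\le(1+o(1))\Psi/(2c)$. Otherwise, (21) with $S=S_1\cup\{i\}$ gives
$$x_i^2\le(1-e^{-1/c}+o(1))E\le(1+o(1))\Psi/c .\qquad∎$$

### C. The Sketch

Choose large constants $c$, then $T$, then $M$. Let $d$ be as in Lemma 7, and put
$$k_2=e^{7\delta}k_1,\qquad P=\lceil k_2/c\rceil,\qquad r=\Big\lceil\frac{(1+\delta)\ln N}{(1-2\delta)\ln M}\Big\rceil .$$

The sketch has $r$ independent rounds. In each round, every coordinate independently receives a uniform sign, a uniform block in $[P]$, and a uniform cell in $[M]$. The signed cell sums of a block form a vector $x\in\mathbb R^M$. We measure $Bx$ and decode it as in Lemma 7. The list consists of the coordinates whose cell is selected in at least $(1-\delta)r$ rounds.

The number of rows is
$$rPd\le(1+O(\delta))\,2k_1\ln N=(1+O(\delta))\,p\kappa k\ln N .$$
Each column has $rd=O(\ln N)$ non-zeros. Each block is decoded in constant time, and forming the list takes $O(Nr)$ operations.

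*The list is small.* There are at most $(M+1)^{TPr}=N^{O(k)}$ possible selections of cells. For a fixed selection, coordinates enter the list independently, each with probability at most
$$2^r(T/M)^{(1-\delta)r}\le N^{-1-\delta}.$$
So $L_0$ or more enter with probability at most $N^{-\delta L_0}$. A union bound over selections gives a list of size $O(k)$ with high probability. If the list is longer, the decoder truncates it.

*The list contains the heavy indices.* Fix a heavy $j$ and a round. Take $m$ from Lemma 6, and put $E=\|\beta_{-m}\|^2$ and $m'=m+\lceil\delta k_1\rceil$. Call $j$ and the $m'$ largest coordinates *large*. Every other coordinate has squared value at most $E/(\delta k_1)$.

By Chebyshev's inequality, the following hold in the block of $j$, except with probability $O(1/c)+O(c/M)$. The implied constants depend only on $\delta,p,a$.

1. The block has $m''\le m'/P+\delta c$ large coordinates. This count has variance $O(c)$. We take $T$ at least as large as the bound.
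2. The other coordinates in the block have total energy at most $(1+\delta)E/P$. This energy has variance at most $E^2/(\delta k_1P)$.
3. Hashing into cells increases that energy by a factor of at most $1+\delta$. The relative variance is at most $2/M$.
4. The cell of $j$ has squared value at least $e^{-\delta}\beta_j^2$. Indeed, another large coordinate lands there with probability $O(c/M)$, and the rest contribute variance at most $E/(PM)\le cu_0/M$.

Since $cP\ge k_2\ge k_1$, items 1–3 and Lemma 6 give
$$\frac{1+\delta}c\,e^{m''/c}\|x_{-m''}\|^2\le(1+\delta)^3e^{3\delta}\,\frac{e^{m/k_1}E}{k_2}\le e^{-\delta}u_0 .$$
By item 4 and Lemma 7, the cell of $j$ is selected, except with a probability $\eta$ that can be made arbitrarily small.

Take $\eta\le(2e)^{-1/\delta}$. Then $j$ fails in more than $\delta r$ rounds with probability at most $2^r\eta^{\delta r}\le e^{-r}$. There are at most $(a+1)k$ heavy indices, and $\ln k=o(r)$. A union bound completes the proof. ∎

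## Appendix

### A. Proof of Lemma 1

Let $R_m=\|\sum_{\ell>m}b_\ell\xi_\ell e_{J_\ell}\|^2$. It has mean $D_m$ and variance at most $2D_m^2/N$. Since $k/N\to0$, Chebyshev's inequality and a union bound give $R_m\le(1+\delta)D_m$ for all $m\le Kk$, with high probability. As $\|\beta_{-m}\|^2\le R_m$, this proves (a).

A given $\ell\le Kk$ shares its position with another $\ell'\le Kk$ with probability at most $Kk/N$. The terms beyond $Kk$ contribute variance $D_{Kk}/N=o(b_{\lfloor Kk\rfloor}^2)$ to $\beta_{J_\ell}$. So each index is good with probability $1-o(1)$. Markov's inequality proves (b).

For (c), write $u=xb_k^2$ and $s=1/(2\alpha)$. For every $m$,
$$\mathsf e(u)\le R_m+u\cdot\#\{\ell\le m:\beta_{J_\ell}^2\le u\}.$$
If $x$ exceeds a large constant $x_1$, the choice $m=\lfloor sk/2\rfloor$ gives $\mathsf e(u)\le sku$.

If $1/K\le x\le x_1$, use the preceding estimates with a smaller tolerance $\delta'$, and take $m=\lfloor(1-\delta')^{2/\alpha}kx^{-s}\rfloor$. Every good $\ell\le m$ has $\beta_{J_\ell}^2>u$. Hence
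$$\mathsf e(u)\le(1+O(\delta'))\,x^{1-s}D_k+\delta'ku .$$
The claim follows from $x^{1-s}\le s+(1-s)x$ and $(1-s)D_k\sim skb_k^2$. ∎

### B. Proof of Lemma 2

By Lemma 1, we may condition on a signal with $\|\beta_{-k}\|^2\le2D_k$. Write $y=\tilde Ax$, where
$$\tilde A=\big[A\ \big|\ w/(\sqrt n\sigma)\big],\qquad x=(\beta,\sqrt n\sigma).$$
The matrix $\tilde A$ has i.i.d. $\mathcal N(0,1/n)$ entries. Put $\varepsilon=\delta^2$ and $f=\lceil\varepsilon^2k/(64R)\rceil$.

Let $H$ index the $(K+1)k$ largest entries of $\beta$, where $K$ is a large integer depending on $\delta$. For $j\in[N]\setminus H$,
$$\beta_j^2\le\frac{2D_k}{Kk}\le2\lambda\sigma^2\le u_t . \tag{22}$$

*Few columns outside $H$ are selected.* For $F\subset[N]\setminus H$ with $|F|=f$, let $\mathcal E_F$ be the event that the decoder, restricted to the columns in $H\cup F$, selects all of $F$. If the unrestricted decoder selects at least $f$ columns outside $H$, then $\mathcal E_F$ occurs for the first $f$ of them, with ties broken arbitrarily.

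The event $\mathcal E_F$ is determined by $A_H$, $A_F$ and $y'=y-A_H\beta_H$. Suppose first that $A_F$ is independent of $(A_H,y')$. Prescribe the step at which each column of $F$ enters. Under this prescription, $z^t$ is a function of $A_H$, $y'$ and the columns of $F$ that entered earlier. So the columns prescribed for step $t$ pass the test in (6) conditionally independently, each with probability at most $2e^{-n\gamma^2/2}$.

Summing over prescriptions, and using $\ln T^*=o(\lambda)$, bounds the probability of $\mathcal E_F$ by
$$\big(2T^*e^{-n\gamma^2/2}\big)^f=e^{-(1+\delta-o(1))f\lambda}.$$

Under the true law, (22) and (5) bound the squared correlation by $\|\beta_F\|^2/(n\sigma^2)\le\rho^2$, where $\rho=O(K^{-1/2})$. Also $\binom Nf=e^{(1+o(1))f\lambda}$, and $f\lambda\sim\varepsilon^2n/64$. By Fact 3,
$$\mathbb P\Big(\bigcup_F\mathcal E_F\Big)\le\exp\Big(\rho n+f\lambda\big[1-(1-2\rho)(1+\delta)+o(1)\big]\Big).$$
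This tends to zero when $K$ is large. So with high probability, $S_{T^*}\subset H\cup F$ for some $F$ of size $f$.

*The matrix is nearly an isometry.* Let $\mathcal V_F$ be the span of $x$ and $\{e_j:j\in H\cup F\}$. Its dimension is $q=O(k)=o(n)$. The singular values of $\tilde A$ on a fixed $q$-dimensional subspace lie within $\sqrt{q/n}+\zeta$ of one, except with probability $2e^{-n\zeta^2/2}$ [24]. Take $\zeta=\varepsilon/4$ and a union bound over $F$. With high probability, for every $F$ of size $f$,
$$|\langle\tilde Av,\tilde Av'\rangle-\langle v,v'\rangle|\le\varepsilon\|v\|\|v'\|\qquad\text{for all }v,v'\in\mathcal V_F .$$

*One step of the decoder.* Let $v=x-(\beta^t,0)\in\mathcal V_F$. Then $z^t=\tilde Av$, and
$$\|(\tilde A^*z^t-v)_{H\cup F}\|\le\varepsilon\|v\| . \tag{23}$$
The vector $\tilde A^*z^t$ vanishes on $S_t$, so $\|v_{S_t}\|\le\varepsilon\|v\|$. Since $\|v\|^2=n\tau_t^2+\|v_{S_t}\|^2$, we get $\|v\|^2\le n\tau_t^2/(1-\varepsilon^2)$. This proves (7).

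We also have $\|z^t\|^2\le(1+\varepsilon)\|v\|^2$, so $(1+\delta)^2\gamma^2\|z^t\|^2\le u_t$. Suppose $j\notin S_{t+1}$ and $\beta_j^2>u_t$. Then $j\in H$ by (22), $v_j=\beta_j$, and $|A_j^*z^t|\le|\beta_j|/(1+\delta)$. Hence
$$|A_j^*z^t-v_j|\ge\delta|\beta_j|/2 .$$
By (23), these entries have total energy at most $4\varepsilon^2\|v\|^2/\delta^2\le\delta n\tau_t^2$. This proves (8). ∎

### C. Proof of Proposition 1

*Achievability.* Choose $\theta>0$ small enough that (4) needs at most $n$ rows. Use a Gaussian matrix, and let the decoder add the noise $w$ itself. At $t=T^*-1$, inequality (17) gives $u_t\le(1+O(\delta))b_k^2$. By (8), at most $\delta n/(2\lambda)=O(\delta k)$ entries with $\beta_j^2>u_t$ lie outside $S_{T^*}$. By Lemma 1(b), the list $S_{T^*}$ therefore misses $O(\delta k)$ of $J_1,\dots,J_k$. Let $\delta\to0$ slowly.

*Converse.* We may assume that $A$ has full row rank. Let
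$$X_t=\sum_{\ell:\,\Gamma_\ell>t}\Gamma_\ell^{-\alpha}\xi_\ell e_{J_\ell}.$$
For $t>0$, its coordinates are i.i.d., with finite variance and an integrable characteristic function. So $h(AX_t)$ is finite.

Fix $m\ge2$, and put $t_0=(1-1/m)k$ and $t_1=(1-1/m)t_0$. Let $\Pi$ consist of the arrivals in $(t_1,t_0]$ with their signs and positions. On average there are $t_0/m$ of them, and a successful list misses $o(k)$. Given the arrival times, the positions are independent and uniform. Data processing and Fano's inequality for lists give
$$h(AX_{t_1})-h(AX_{t_0})=I(\Pi;AX_{t_1})\ge I(\Pi;y)\ge(1-o(1))\,\frac{t_0\lambda}m .$$

Assign the arrivals beyond $t_0$ to $m$ classes independently and uniformly. This writes $X_{t_0}$ as a sum of $m$ i.i.d. vectors. The sum of any $m-1$ of them has the law of $(1-1/m)^\alpha X_{t_1}$.

For i.i.d. vectors $V_i\in\mathbb R^n$ with finite variance, $h\big(m^{-1/2}\sum_{i\le m}V_i\big)$ is non-decreasing in $m$ [17], [25]. Therefore
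$$h(AX_{t_1})-h(AX_{t_0})\le-\big(\alpha-\tfrac12\big)\,n\ln(1-1/m).$$
Combining the two displays and letting $m\to\infty$ gives $\limsup k\lambda/n\le\alpha-\frac12$. ∎
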